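\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}[section]
\newtheorem{theo}[prop]{Theorem}
\newtheorem{lem}[prop]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[prop]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dom}{\mathcal D}
\newcommand{\fil}{\mathcal F}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cH}{\mathcal H}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\jet}{\operatorname{jet}}

\begin{document}

\title{Boundary conditions and null controllability for a stochastic system of fourth- and second-order parabolic equations}
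\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a linear forward stochastic system on an interval, formed by a fourth-order parabolic equation and a Dirichlet heat equation, with constant noise coefficients. One square-integrable control acts on the drift of the fourth-order equation, away from the boundary. This system is known to be null controllable when the fourth-order operator has hinged ends. We show that, if the heat component enters the noise of the fourth-order equation, null controllability fails at every time for all other real separated self-adjoint boundary conditions, including clamped ones. Without this noise coupling it holds for all of them. Approximate controllability holds in every case. The negative result follows from a backward uniqueness theorem near one endpoint, which assumes nothing at the other one.
\end{abstract}

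{\small\tableofcontents}

\section{Introduction}

Malomed, Feng and Kawahara \cite{MFK01} introduced the system
\begin{equation}\label{eq:sks}
\begin{cases}
u_t+\gamma u_{xxxx}+u_{xxx}+\lambda u_{xx}+uu_x=v_x,\\
v_t-\Gamma v_{xx}+cv_x=u_x,
\end{cases}
\end{equation}
in which a heat equation stabilizes the pulses of a Kuramoto--Sivashinsky--KdV equation. On an interval it is usually studied with clamped conditions $u=u_x=0$ and Dirichlet conditions for $v$. One interior control, placed in either equation, then gives local null controllability \cite{CMP15,CC16}.

Stochastic systems of this type were considered by Hern\'andez-Santamar\'ia and Peralta \cite{HSP20}. Their backward system keeps the clamped conditions. Their forward system is a simplified model with hinged conditions $y=y_{xx}=0$, whose linear part is null controllable by a theorem of X.~Liu \cite{Liu14}. The reason for the change, given in \cite[Remark 3.3]{HSP20}, is that the hinged fourth-order operator and the Dirichlet Laplacian have the same eigenfunctions. We ask whether this is only a convenience. \emph{For which boundary conditions is the forward system null controllable?}

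Earlier work suggests that the choice should not matter. For scalar equations with an additional control in the diffusion, null controllability follows from Carleman estimates, both in order two \cite{TZ09} and in order four \cite{GCL15}. With a single control in the drift, L\"u \cite{Lu11} treated the heat equation with space-independent noise. On the torus this has recently been extended to analytic multipliers \cite{LW26} and to certain nonlinear and cylindrical noises \cite{HSP26}. On the negative side, Liu \cite{Liu14} showed that a system can lose controllability when its diffusion coupling is modified, and Huang and Liu \cite{HL26} found a smooth, compactly supported multiplier for which the heat equation is not null controllable. Both counterexamples come from a choice of the noise.

Here the noise has constant coefficients and exactly the form allowed in \cite{HSP20}. We prove that, as soon as it couples the two equations, the hinged conditions are the only separated self-adjoint ones under which an interior control can drive the system to rest.

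\subsection{Statement of the main results}

Let $T>0$ and $\dom=(0,1)$, and let $\dom_0$ be a nonempty open set with $\overline{\dom_0}\subset\dom$. We work on a complete probability space carrying a real Brownian motion $W$, with its augmented natural filtration $\{\fil_t\}$. For a Hilbert space $X$, we write $L^2_\fil(0,T;X)$ for the square-integrable progressively measurable $X$-valued processes. The bracket $\ip{\cdot}{\cdot}$ is the $L^2$ product in $x$.

\subsubsection{Controllability of the forward system}

Let $\cA$ be a self-adjoint realization of $\partial_x^4$ in $L^2(\dom)$, defined by two real linear conditions on $(y,y_x,y_{xx},y_{xxx})$ at each endpoint. An endpoint is \emph{hinged} if its conditions are equivalent to $y=y_{xx}=0$. Given constants $b_1,b_2,b_3\in\R$, we study
\begin{equation}\label{eq:sys}
\begin{cases}
\mathrm dy+\cA y\dd t=\chi_{\dom_0}h\dd t+(b_1y+b_2z)\dd W(t)&\text{in }\dom\times(0,T),\\
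\mathrm dz-z_{xx}\dd t=y\dd t+b_3z\dd W(t)&\text{in }\dom\times(0,T),\\
z=0&\text{on }\{0,1\}\times(0,T),\\
y(0)=y_0,\quad z(0)=z_0&\text{in }\dom.
\end{cases}
\end{equation}
The control $h$ belongs to $L^2_\fil(0,T;L^2(\dom_0))$, and $(y_0,z_0)\in L^2(\dom)^2$. Well-posedness is recalled in Appendix \ref{app:wp}.

\begin{defi}
We call \eqref{eq:sys} \emph{null controllable} if each initial datum admits a control for which $y(T)=z(T)=0$ a.s. We call it \emph{approximately controllable} if, for each initial datum, the attainable states $(y(T),z(T))$ are dense in $L^2(\Omega,\fil_T;L^2(\dom)^2)$.
\end{defi}

\begin{theo}\label{th:main}
For all $T$, $\dom_0$, $\cA$ and $b_1,b_2,b_3$ as above, the following hold.
\begin{enumerate}
\item[(a)] System \eqref{eq:sys} is approximately controllable.
\item[(b)] It is null controllable if and only if $b_2=0$ or both endpoints are hinged.
\item[(c)] If $b_2\neq0$ and $x=0$ is not hinged, every initial datum that can be driven to zero vanishes on $(0,\inf\dom_0)$. The symmetric statement holds at $x=1$.
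\end{enumerate}
\end{theo}

Null controllability for two hinged ends is the known part of this statement; see \cite[Theorem 1.1]{Liu14} and \cite[Proposition 3.1]{HSP20}. When $b_2\ne0$, however small, the theorem excludes clamped, free and sliding ends. It also excludes the elastic hinge $y=0$, $y_{xx}=\varepsilon y_x$ for every $\varepsilon\ne0$. Hence the known result does not survive arbitrarily small changes of the boundary conditions.

\subsubsection{Backward uniqueness near an endpoint}

The obstruction is local. For $a>0$, let $\cS$ be the space of smooth functions on $[0,a]$ that vanish near $a$, and put
\[
\jet\varphi=(\varphi(0),\varphi'(0),\varphi''(0),\varphi'''(0)).
\]

\begin{theo}\label{th:bu}
Let $b_2\ne0$, and let $\xi=(\xi_0,\xi_1,\xi_2,\xi_3)\in\R^4$ satisfy $(\xi_0,\xi_2)\neq(0,0)$. Let $y,z\in L^2_\fil(0,T;L^2(0,a))$. Assume that
\begin{equation}\label{eq:weaky}
\ip{y(t)}{\varphi}=\int_t^T\ip{y}{\varphi^{(4)}}\dd s-\int_t^T\ip{b_1y+b_2z}{\varphi}\dd W
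\end{equation}
for every $\varphi\in\cS$ with $\jet\varphi\in\R\xi$, and that
\begin{equation}\label{eq:weakz}
\ip{z(t)}{\varphi}=-\int_t^T\big(\ip{z}{\varphi''}+\ip{y}{\varphi}\big)\dd s-\int_t^Tb_3\ip{z}{\varphi}\dd W
\end{equation}
for every $\varphi\in\cS$ with $\varphi(0)=0$, both a.s.\ for a.e.\ $t$. Then $y=z=0$ a.e.\ in $\Omega\times(0,a)\times(0,T)$.
\end{theo}

These identities are the weak form of the uncontrolled equations in $(0,a)$, with $y(T)=z(T)=0$ and
\[
z=0,\qquad \xi_0y_{xxx}-\xi_1y_{xx}+\xi_2y_x-\xi_3y=0\qquad\text{at }x=0.
\]
Only one boundary relation is imposed on $y$, and it has to involve a derivative of odd order. Nothing is imposed at $x=a$. Therefore Theorem \ref{th:main}(c) persists if we add square-integrable controls supported in $[\inf\dom_0,1]$ to the drifts and diffusions of both equations.

Let us compare the proof with that of \cite{HL26}, the closest earlier argument. During a time $1/L$, a distant control affects a heat equation only by $e^{-cL}$. Huang and Liu play this against a loss that is polynomial in $L$ at each time step. The resulting sequence $L_j$ grows like $j\log j$, so the steps $1/L_j$ cover any time interval. We use their time mesh in our last step.

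In \eqref{eq:sys}, however, the control acts through a fourth-order equation. Its influence is of size $e^{-cL}$ only during a time $L^{-3}$, and such steps are summable. Our main task is to show that the control cannot take advantage of this faster propagation. The drift of the combination $y+z_{xx}+z_{xxxx}$ is that of a heat equation, and when $b_2\neq0$ its martingale part allows us to separate $y$ from $z$. This leads to an overdetermined system for approximate moments of the solution near $x=0$, valid on the time scale $1/L$.

\subsection{Outline of the paper}

Section \ref{sec:neg} contains the proof of Theorem \ref{th:bu}. Section \ref{sec:pos} establishes the positive results and completes the proof of Theorem \ref{th:main}. Section \ref{sec:rem} discusses the nonlinear model and some open cases. A family of Gaussian test functions is constructed in Appendix \ref{app:gauss}.

\section{Backward uniqueness for the forward system}\label{sec:neg}

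Throughout this section, $(y,z)$ satisfies the assumptions of Theorem \ref{th:bu}. We attach to it five boundary processes $M_0,M_1,M_2,M_3,P$ and show in four steps that they vanish.
\begin{itemize}
\item Step 1: exponential test functions. The boundary relation bounds $M_0,M_2,P$ in terms of $M_1,M_3$.
\item Step 2: Gaussian test functions. We estimate $y+z_{xx}+z_{xxxx}$ against functions that are flat at $x=0$.
\item Step 3: the moment equations. We bound $M_1,M_3$ by their own values at later times.
\item Step 4: time iteration. We deduce that the boundary processes are zero and conclude by Holmgren's theorem.
\end{itemize}
We use a parameter $L\ge3$. The positive constants $C,c$ may depend on $a,T,\xi$, the $b_i$ and the fixed pair $(y,z)$, but never on $L$ or $t$.

\subsection{Preliminaries on backward equations and boundary terms}

Let $\cH=L^2_\fil(0,T;\R)$. We extend processes by zero for $t>T$ and set
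\[
\|F\|_t=\Big(\E\int_t^\infty|F(s)|^2\dd s\Big)^{1/2},\qquad t\ge0.
\]
The operators $(S_sF)(t)=\E[F(t+s)\mid\fil_t]$ are the adjoints of the right shifts on $\cH$. They form a strongly continuous semigroup, with $S_s=0$ for $s\ge T$. Define
\[
J=\int_0^\infty S_s\dd s,\qquad\text{that is,}\qquad (JF)(t)=\E\Big[\int_t^TF\dd s\;\Big|\;\fil_t\Big].
\]
The martingale representation of $\int_0^TF\dd s$ defines a linear operator $R$ on $\cH$ such that
\begin{equation}\label{eq:R}
\int_t^TF\dd s=(JF)(t)+\int_t^TRF\dd W,\qquad 0\le t\le T.
\end{equation}

\begin{lem}\label{lem:J}
Let $F\in\cH$ and $t,s\ge0$.
\begin{enumerate}
\item[(i)] $\|S_sF\|_t\le\|F\|_{t+s}$, $\ \|J^nF\|_t\le\frac{T^n}{n!}\|F\|_t$, and $\|RF\|_t\le\sqrt T\|F\|_t$.
\item[(ii)] $J$ is injective. For $\mu>0$, we have $\|(I+\mu J)^{-1}F\|_t\le2\|F\|_t$. If $p$ is a polynomial with $p(0)\ne0$, then $p(J)$ is invertible and $\|p(J)^{-1}F\|_t\le C_p\|F\|_t$.
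\item[(iii)] If $X,G\in\cH$ and $X(t)=\int_t^TF\dd s-\int_t^TG\dd W$ for a.e.\ $t$, then $X=JF$ and $G=RF$.
\item[(iv)] If $k\in C_c^\infty([0,\infty))$ and $k^{(i)}(0)=0$ for $i\le m$, then
\[
\int_0^\infty k'(s)S_sF\dd s=\int_0^\infty k^{(m+1)}(s)S_sJ^mF\dd s.
\]
\end{enumerate}
\end{lem}

\begin{proof}
The bounds in (i) follow from Jensen's inequality, the formula $J^n=\int_0^T\frac{s^{n-1}}{(n-1)!}S_s\dd s$, and It\^o's isometry in \eqref{eq:R}. The identity
\begin{equation}\label{eq:SJ}
\frac{\mathrm d}{\mathrm ds}S_sJF=-S_sF
\end{equation}
gives the injectivity of $J$ and, after $m$ integrations by parts, (iv). The resolvent identity gives $(I+\mu J)^{-1}=I-\mu\int_0^\infty e^{-\mu s}S_s\dd s$, whence the bound $2$. By (i), we may substitute $J$ in the Taylor series of $1/p$ at $0$, which completes (ii). For (iii), condition on $\fil_t$ and compare with \eqref{eq:R}.
\end{proof}

By \eqref{eq:weaky} and Lemma \ref{lem:J}(iii), the linear map $\varphi\mapsto\ip y\varphi-J\ip y{\varphi^{(4)}}$ from $\cS$ to $\cH$ vanishes when $\jet\varphi\in\R\xi$. In particular, it depends only on $\jet\varphi$. The same reasoning applies to \eqref{eq:weakz}. Hence there are $M_0,\dots,M_3,P\in\cH$ such that, for \emph{all} $\varphi\in\cS$,
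\begin{equation}\label{eq:exact}
\ip y\varphi=J\ip y{\varphi^{(4)}}+\sum_{r=0}^3\varphi^{(r)}(0)M_r,\qquad
\ip z\varphi=-J\big(\ip z{\varphi''}+\ip y\varphi\big)+\varphi(0)P,
\end{equation}
and
\begin{equation}\label{eq:bc}
\xi_0M_0+\xi_1M_1+\xi_2M_2+\xi_3M_3=0.
\end{equation}
Formally, $M_r=\pm J(\partial_x^{3-r}y|_{x=0})$ and $P=J(z_x|_{x=0})$, but we never need these traces to exist. Our main quantity is the nonincreasing function
\[
N(t)=\|J^3M_1\|_t+\|J^3M_3\|_t.
\]
It measures how far $y$ is from satisfying the hinged conditions, and it is zero for $t\ge T$.

Fix $\zeta\in\cS$ with $\zeta=1$ on $[0,a/2]$. For $\varphi\in C^\infty([0,a])$, write $y[\varphi]=\ip y{\zeta\varphi}$ and $z[\varphi]=\ip z{\zeta\varphi}$. A family $\varphi=\varphi_L$ is \emph{localized} if each of its derivatives, including $\varphi$ itself, is $O(e^{-cL})$ on $[a/2,a]$. For families in $\cH$, we write $X\approx X'$ if $\|X-X'\|_0\le Ce^{-cL}$. The derivatives of $\zeta$ are supported in $[a/2,a]$. So, for localized $\varphi$, \eqref{eq:exact} and Lemma \ref{lem:J}(iii) give
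\begin{align}
y[\varphi]&\approx Jy[\varphi^{(4)}]+\textstyle\sum_{r=0}^3\varphi^{(r)}(0)M_r,\label{E1}\\
z[\varphi]&\approx-J\big(z[\varphi'']+y[\varphi]\big)+\varphi(0)P,\label{E2}\\
b_1y[\varphi]+b_2z[\varphi]&\approx Ry[\varphi^{(4)}]&&\text{if }\jet\varphi\in\R\xi,\label{E3}\\
b_3z[\varphi]&\approx-R\big(z[\varphi'']+y[\varphi]\big)&&\text{if }\varphi(0)=0.\label{E4}
\end{align}
Each error is bounded by $C\|\varphi\|_{C^3([a/2,a])}$.

\subsection{Step 1: exponential test functions}

Call a family $X=X_L$ in $\cH$ \emph{dominated} if
\[
\|X\|_t\le CL^CN(t)+Ce^{-cL}\qquad\text{for all }t\ge0,\ L\ge3.
\]

\begin{prop}\label{prop:even}
There is an integer $m$ such that $J^mM_0$, $J^mM_2$ and $J^mP$ are dominated.
\end{prop}

\begin{proof}
For $\lambda>0$, set
\[
K_\lambda(x)=e^{-\lambda x}\Big(\xi_0\cos\lambda x-\frac{\xi_2}{2\lambda^2}\sin\lambda x\Big).
\]
Then $K_\lambda^{(4)}=-4\lambda^4K_\lambda$ and
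\begin{equation}\label{eq:jetK}
\jet K_\lambda=\Big(\xi_0,\ -\lambda\xi_0-\frac{\xi_2}{2\lambda},\ \xi_2,\ 2\lambda^3\xi_0-\lambda\xi_2\Big).
\end{equation}
We take $\lambda\in\{L,2L,\dots,29L\}$, so that $K_\lambda$ is localized. By \eqref{E1} and \eqref{eq:bc},
\[
(I+4\lambda^4J)\,y[K_\lambda]\approx G_\lambda:=\sum_{r=0}^3K_\lambda^{(r)}(0)M_r=(K_\lambda'(0)-\xi_1)M_1+(K_\lambda'''(0)-\xi_3)M_3.
\]
In particular, $J^3G_\lambda$ is dominated. Using Lemma \ref{lem:J}(ii) and the identity
\[
(I+\mu J)^{-1}=I-\mu J+\mu^2J^2-\mu^3(I+\mu J)^{-1}J^3,
\]
we find that
\begin{equation}\label{eq:yK}
y[K_\lambda]-\sum_{l=0}^2(-4\lambda^4)^lJ^lG_\lambda\quad\text{is dominated.}
\end{equation}

We next construct a combination $\theta=\sum_\lambda c_\lambda K_\lambda$, with $|c_\lambda|\le CL$, such that
\begin{equation}\label{eq:theta}
\jet\theta^{(4)}=\xi,\qquad \jet\theta^{(4i)}=0\quad\text{for }i=0,2,3,4,5,6.
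\end{equation}
Let $s_p=\sum_\lambda c_\lambda\lambda^p$ for $-1\le p\le27$. By \eqref{eq:jetK}, it suffices to have, for $0\le i\le6$,
\[
s_{4i}=-\tfrac14\delta_{i1},\qquad
-\xi_0s_{4i+1}-\tfrac12\xi_2s_{4i-1}=\xi_1s_{4i},\qquad
2\xi_0s_{4i+3}-\xi_2s_{4i+1}=\xi_3s_{4i}.
\]
If $\xi_0\ne0$, put $s_{-1}=0$ and solve successively for $s_1,s_3,\dots,s_{27}$. If $\xi_0=0$, then $\xi_2\neq0$ and the equations determine $s_{4i\pm1}$ directly. Set the remaining $s_p$ equal to zero. These values do not depend on $L$. The matrix $(j^p)$, with $1\le j\le29$ and $-1\le p\le27$, is invertible by Vandermonde's formula. This gives the coefficients $c_\lambda$ and their bound.

Put $Y_j=y[\theta^{(2j)}]$ and $Z_j=z[\theta^{(2j)}]$. By \eqref{eq:yK}, up to a dominated term, $Y_{2i}$ equals
\[
\sum_{l=0}^2J^l\sum_{r=0}^3\theta^{(4i+4l+r)}(0)M_r.
\]
For $i\le4$, this sum is zero by \eqref{eq:theta} and \eqref{eq:bc}. Thus $Y_0,Y_2,Y_4,Y_6,Y_8$ are dominated. Since $b_2\ne0$, \eqref{E3} shows that $Z_0,Z_2,Z_4,Z_6$ are dominated too.

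Write $X\equiv X'$ if $J^m(X-X')$ is dominated for some $m$ independent of $L$. Then $M_1\equiv M_3\equiv0$. Moreover, by Lemma \ref{lem:J}(ii),
\begin{equation}\label{eq:cancel}
p(J)X\equiv0\ \Longrightarrow\ X\equiv0\qquad\text{for every fixed polynomial }p\ne0.
\end{equation}
Among the numbers $\theta^{(2j)}(0)$ with $j\le6$, only $\theta^{(4)}(0)=\xi_0$ and $\theta^{(6)}(0)=\xi_2$ can be nonzero. Apply \eqref{E2} to $\theta^{(2j)}$. The cases $j=0,4$ give $Z_1\equiv Z_5\equiv0$. The cases $j=1,5$ then give $Y_1\equiv Y_5\equiv0$. The cases $j=2,3$ give
\begin{equation}\label{eq:Z3}
JZ_3\equiv\xi_0P,\qquad Z_3\equiv-JY_3+\xi_2P.
\end{equation}
Applying \eqref{E1} to $\theta''$ and $\theta^{(6)}$, we get $JY_3+\xi_0M_2\equiv0$ and $Y_3\equiv\xi_2M_0$. Together with \eqref{eq:bc}, this yields
\[
\xi_2JM_0+\xi_0M_2\equiv0,\qquad \xi_0M_0+\xi_2M_2\equiv0.
\]
Hence $(\xi_2^2J-\xi_0^2)M_r\equiv0$ for $r=0,2$, and \eqref{eq:cancel} gives $M_0\equiv M_2\equiv0$. Consequently $Y_3\equiv0$, and \eqref{eq:Z3} gives $(\xi_2J-\xi_0)P\equiv0$. A last use of \eqref{eq:cancel} shows that $P\equiv0$.
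\end{proof}

\subsection{Step 2: Gaussian test functions}

Set
\[
\beta=\frac{b_1-b_3}{b_2},\qquad \cB=\partial_x^2+\partial_x^4,\qquad \cQ=I-\beta\cB,\qquad w[\varphi]=y[\varphi]+z[\cB\varphi].
\]
Add \eqref{E1} for $\varphi$ to \eqref{E2} for $\cB\varphi$. The terms $Jy[\varphi^{(4)}]$ cancel, and we obtain the heat equation announced in the introduction:
\begin{equation}\label{E5}
w[\varphi]+Jw[\varphi'']\approx\sum_{r=0}^3\varphi^{(r)}(0)M_r+(\cB\varphi)(0)P.
\end{equation}
Adding \eqref{E3} and \eqref{E4} in the same way gives
\begin{equation}\label{E6}
b_1w[\varphi]+b_2z[\cQ\varphi]\approx-Rw[\varphi'']\qquad\text{if }\varphi^{(r)}(0)=0\text{ for }r\le4.
\end{equation}
We test \eqref{E5} with the following solutions of the backward heat equation. They are constructed in Appendix \ref{app:gauss}.

\begin{lem}\label{lem:gauss}
There are absolute constants $K>1$ and $\sigma\in(0,1)$ with the following property. For each integer $n\ge5$ and each $\gamma=(\gamma_0,\dots,\gamma_4)\in\R^5$, there is $\Psi\in C^\infty([0,\infty)^2)$ such that:
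\begin{enumerate}
\item[(i)] $\Psi_s+\Psi_{xx}=0$, $\ \Psi(s,\cdot)=0$ for $s\ge2$, and $\Psi(s,0)=0$ for $s\le1$;
\item[(ii)] $|\partial_s^i\partial_x^j\Psi(s,x)|\le C_{ij}K^n|\gamma|e^{-x^2/16}$ for all $i,j\ge0$;
\item[(iii)] the function $g=\Psi_x(\cdot,0)$ satisfies $g^{(j)}(0)=\gamma_j$ for $j\le4$, $\ g^{(j)}(0)=0$ for $5\le j\le n$, and
\[
\sup_{[0,\sigma]}|g^{(j)}|\le C_je^{-n}|\gamma|\qquad\text{for }j\ge5.
\]
\end{enumerate}
The constants $C_{ij}$ and $C_j$ do not depend on $n$ or $\gamma$.
\end{lem}

The operator $\cB$ is nilpotent on odd polynomials of degree at most $9$. So there is such a polynomial $q$ with $\cQ q=x^9/9!$. Apply Lemma \ref{lem:gauss} with
\[
n=\lceil14\log L\rceil\ge14,\qquad \gamma_j=(-1)^jL^{-j-1/2}q^{(2j+1)}(0),
\]
and set $\psi(s,x)=\Psi(Ls,\sqrt L\,x)$ and $\phi=\psi(0,\cdot)$. We have $|\gamma|\le C$ and $K^n\le CL^C$. Thus each derivative of $\psi$ is bounded by $CL^C$ and is localized, uniformly in $s$. By (i),
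\begin{equation}\label{eq:psi}
\partial_x^{2l}\psi(s,0)=0\quad(s\le1/L),\qquad
\partial_x^{2l+1}\psi(s,0)=(-1)^lL^{l+1/2}g^{(l)}(Ls)\quad(s\ge0).
\end{equation}
In particular,
\begin{equation}\label{eq:taylor}
\phi^{(r)}(0)=q^{(r)}(0)\qquad\text{for }r\le2n+2.
\end{equation}
Call a family $X$ in $\cH$ \emph{negligible} if
\[
\|X\|_t\le CL^{-1/2}N(t)+CL^CN(t+\sigma/L)+Ce^{-cL}\qquad\text{for all }t\ge0,\ L\ge3.
\]

\begin{prop}\label{prop:flat}
The family $w[\phi^{(2j)}]$ is negligible for $5\le j\le9$.
\end{prop}

\begin{proof}
Fix $j$, and put
\[
f=\partial_x^{2j}\psi,\qquad k_r(s)=\partial_x^rf(s,0),\qquad F(s)=w[f(s,\cdot)].
\]
The map $F:[0,\infty)\to\cH$ is smooth and vanishes for $s\ge2/L$, and $F'(s)=-w[f_{xx}(s,\cdot)]$. Let $G=F-JF'$. By \eqref{eq:SJ}, the derivative of $S_sJF'(s)$ is $-S_sG'(s)$. Integrating in $s$, we obtain
\[
F(0)=G(0)+\int_0^\infty S_sG'(s)\dd s.
\]
By \eqref{eq:taylor}, $k_r(0)=0$ for $r\le4$, so \eqref{E5} gives $G(0)\approx0$. We also apply \eqref{E5} to $f_s(s,\cdot)$, with errors uniform in $s$. This yields
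\begin{equation}\label{eq:duhamel}
w[\phi^{(2j)}]\approx\sum_{r=0}^3\int_0^{2/L}k_r'(s)S_sM_r\dd s+\int_0^{2/L}(k_2+k_4)'(s)S_sP\dd s.
\end{equation}

The functions $k_0,k_2,k_4$ vanish on $[0,1/L]$. Use Lemma \ref{lem:J}(iv), with the integer $m$ of Proposition \ref{prop:even}, and then Lemma \ref{lem:J}(i). The terms of \eqref{eq:duhamel} containing $M_0,M_2,P$ are bounded in $\|\cdot\|_t$ by
\[
CL^C\big(\|J^mM_0\|_{t+1/L}+\|J^mM_2\|_{t+1/L}+\|J^mP\|_{t+1/L}\big)\le CL^CN(t+1/L)+Ce^{-cL}.
\]
They are negligible because $N$ is nonincreasing.

For $r=1,3$, formula \eqref{eq:psi} gives $k_r(s)=\pm L^{l+1/2}g^{(l)}(Ls)$ with $5\le l\le10$. By Lemma \ref{lem:gauss}(iii), $k_r^{(i)}(0)=0$ for $i\le3$, and
\[
\int_0^{\sigma/L}|k_r^{(4)}(s)|\dd s\le CL^{l+7/2}e^{-n}\le CL^{-1/2}.
\]
By Lemma \ref{lem:J}(iv), the corresponding term of \eqref{eq:duhamel} equals $\int_0^{2/L}k_r^{(4)}(s)S_sJ^3M_r\dd s$. Splitting this integral at $\sigma/L$, we bound it in $\|\cdot\|_t$ by $CL^{-1/2}N(t)+CL^CN(t+\sigma/L)$.
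\end{proof}

\subsection{Step 3: the moment equations}

\begin{prop}\label{prop:doubling}
There are $\nu,c>0$ and $L_*\ge3$ such that
\begin{equation}\label{eq:doubling}
N(t)\le L^\nu N(t+\sigma/L)+e^{-cL}\qquad\text{for all }t\ge0,\ L\ge L_*.
\end{equation}
\end{prop}

\begin{proof}
Write $X\sim X'$ if $X-X'$ is negligible. By Lemma \ref{lem:J}, this relation is preserved by $J$, by $R$, and by $p(J)^{-1}$ for every fixed polynomial $p$ with $p(0)\ne0$. For integers $i\le4$, we now set
\[
\phi_i=\phi^{(8-2i)},\qquad Y_i=y[\cQ\phi_i],\qquad Z_i=z[\cQ\phi_i].
\]
Thus $\phi_i''=\phi_{i-1}$, and Proposition \ref{prop:flat} says that $w[\phi_i]\sim0$ for $-5\le i\le-1$. By \eqref{eq:taylor}, we may apply \eqref{E6} to $\phi_i$ for $-4\le i\le-1$. Since $b_2\neq0$, we obtain $Z_i\sim0$ for these $i$. It follows that
\[
Y_i=w[\phi_i]-\beta w[\phi_{i-1}]-\beta w[\phi_{i-2}]-Z_{i-1}-Z_{i-2}\sim0\qquad\text{for }i=-1,-2.
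\]

For $0\le i\le4$, the function $\cQ\phi_i$ has the same jet as $x^{2i+1}/(2i+1)!$. So $Y_i$ and $Z_i$ play the role of odd moments of $y$ and $z$. Relations \eqref{E1}--\eqref{E4} become
\begin{align}
&Y_0\sim M_1,\qquad Y_1\sim M_3,\qquad Y_i\sim JY_{i-2}&&(i=2,3,4),\label{m1}\\
&Z_i\sim-J(Z_{i-1}+Y_i)&&(0\le i\le4),\label{m2}\\
&b_1Y_i+b_2Z_i\sim RY_{i-2}&&(i=2,3,4),\label{m3}\\
&b_3Z_i\sim-R(Z_{i-1}+Y_i)&&(i=0,1).\label{m4}
\end{align}

We first eliminate $R$. From \eqref{m1} and \eqref{m2},
\begin{equation}\label{m5}
Z_0\sim-JY_0\sim-Y_2,\qquad Z_1\sim J(Y_2-Y_1)\sim Y_4-Y_3.
\end{equation}
Hence \eqref{m4} reads $b_3Y_2\sim RY_0$ and $b_3Z_1\sim R(Y_2-Y_1)$. Comparing with \eqref{m3} and dividing by $b_2$, we get
\begin{equation}\label{m6}
Z_2\sim-\beta Y_2\sim-\beta JM_1,\qquad Z_4-Z_3+\beta Z_1\sim0.
\end{equation}
Next we use \eqref{m1}, \eqref{m2}, \eqref{m5} and the first relation in \eqref{m6} to compute, in this order,
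\begin{align*}
JZ_1&\sim-Z_2-JY_2\sim J(\beta-J)M_1,\\
J^2M_3\sim JY_3&\sim JY_4-JZ_1\sim(J^3+J^2-\beta J)M_1,\\
Z_3&\sim-JZ_2-JY_3\sim J(J+1)(\beta-J)M_1,\\
Z_4&\sim-JZ_3-J^3M_1.
\end{align*}
Applying $J$ to the second relation in \eqref{m6} now gives $p(J)M_1\sim0$, where
\[
p(X)=X^2(X+1)^2(X-\beta)-X^4+\beta X(\beta-X).
\]
If $\beta\ne0$, then $p'(0)=\beta^2\neq0$, and hence $JM_1\sim0$. If $\beta=0$, then $p(X)=X^3(X^2+X+1)$, and hence $J^3M_1\sim0$. In both cases,
\[
J^3M_1\sim0,\qquad J^3M_3\sim(J^4+J^3-\beta J^2)M_1\sim0.
\]
This means that $N(t)\le CL^{-1/2}N(t)+CL^CN(t+\sigma/L)+Ce^{-cL}$. For large $L$, the first term on the right is absorbed by the left side. Adjusting the constants gives \eqref{eq:doubling}.
\end{proof}

\subsection{Step 4: time iteration and conclusion}

\begin{proof}[Proof of Theorem \ref{th:bu}]
We choose the time steps as in \cite{HL26}. With the constants of \eqref{eq:doubling}, take $L_0\ge L_*$ and define
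\[
L_{j+1}=L_j+c^{-1}\log(2L_j^\nu),\qquad t_j=\sigma\sum_{i<j}L_i^{-1}.
\]
Then $e^{-cL_j}\prod_{i<j}L_i^\nu=2^{-j}e^{-cL_0}$ and $L_j\to\infty$. Moreover,
\[
t_j\ge\sigma c\int_{L_0}^{L_j}\frac{\mathrm dx}{x\log(2x^\nu)}\longrightarrow\infty.
\]
Iterating \eqref{eq:doubling}, we find
\[
N(0)\le N(t_j)\prod_{i<j}L_i^\nu+2e^{-cL_0}.
\]
The first term is zero once $t_j\ge T$. Since $L_0$ is arbitrary, $N$ vanishes identically. Letting $L\to\infty$ in Proposition \ref{prop:even} and using the injectivity of $J$, we obtain
\[
M_0=M_1=M_2=M_3=P=0.
\]

Extend $y$ by zero to $x<0$. Given $F\in\cH$, set
\[
u(s,x)=\E\int_0^Ty(t+s,x)F(t)\dd t,
\]
so that $u\in C([0,\infty);L^2(-\infty,a))$. For $\varphi\in C_c^\infty(-\infty,a)$, we have $\ip{u(s)}\varphi=(S_s\ip y\varphi,F)_{\cH}$. Thus \eqref{eq:exact} and \eqref{eq:SJ} show that
\[
u_s+u_{xxxx}=0\qquad\text{in }\mathcal D'\big((0,\infty)\times(-\infty,a)\big).
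\]
We use Holmgren's theorem in the form \cite[Theorem 8.6.8]{Hor}: a distribution solution of a constant-coefficient equation in a convex open set $X_2$, which vanishes in a convex open subset $X_1$, is zero if every characteristic hyperplane meeting $X_2$ meets $X_1$. Here the characteristic lines are $s=\text{const}$, and $u=0$ for $x<0$. Hence $u=0$. Taking $s=0$ and varying $F$ gives $y=0$. The same argument, with the second identity in \eqref{eq:exact} and the heat operator, then gives $z=0$.
\end{proof}

\section{Controllability of the forward system}\label{sec:pos}

From now on, $\|\cdot\|$ is the norm of $L^2(\dom)$, and constants do not depend on the solutions.

\subsection{Approximate controllability}

As in \cite{LW26}, we use the spatial analyticity of the adjoint state. Only interior analyticity is needed, and we obtain it from the classical iteration of local energy estimates.

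\begin{prop}\label{prop:approx}
System \eqref{eq:sys} is approximately controllable.
\end{prop}

\begin{proof}
Let $(u,v,\bar u,\bar v)$ solve the adjoint system \eqref{eq:adj}, with $u=0$ in $\dom_0\times(0,T)$. By the duality identity \eqref{eq:dual}, it suffices to prove that $u_T=v_T=0$. Test the first equation with functions in $C_c^\infty(\dom_0)$. Its martingale part shows that $\bar u=0$ in $\dom_0\times(0,T)$, and its drift then shows that $v=0$ there.

For small $\rho>0$, let $O_\rho=(\rho,1-\rho)\times(0,T-\rho)$, and denote by $|\cdot|_\rho$ the norm of $L^2(\Omega\times O_\rho)$. The equations have constant coefficients, so they are preserved in the interior by mollification and differentiation in $x$. We claim that a solution which is smooth in $x$ satisfies
\begin{equation}\label{eq:cacc}
|(u_x,v_x)|_{\rho+\varepsilon}\le C\varepsilon^{-1}|(u,v)|_\rho,\qquad0<\varepsilon<1.
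\end{equation}
Take $0\le\eta\le1$, equal to $1$ on $O_{\rho+\varepsilon}$ and to $0$ outside $O_\rho$, with derivatives of order $k$ bounded by $C\varepsilon^{-k}$. Write $\iint$ for $\E\int_0^T\int_\dom$. It\^o's formula for $\eta^4u^2$ and $\eta^4v^2$ gives
\begin{align*}
\iint\Big[(\eta^4)_tu^2+2(\eta^4u)_{xx}u_{xx}-2\eta^4u(v+b_1\bar u)+\eta^4\bar u^2\Big]&\le0,\\
\iint\Big[(\eta^4)_tv^2+2(\eta^4v)_xv_x-2\eta^4v(b_2\bar u+b_3\bar v)+\eta^4\bar v^2\Big]&\le0.
\end{align*}
By Young's inequality,
\begin{align*}
\iint\eta^4(u_{xx}^2+\bar u^2)&\le C\varepsilon^{-2}\iint\eta^2u_x^2+C\varepsilon^{-4}|(u,v)|_\rho^2,\\
\iint\eta^4v_x^2&\le C\varepsilon^2\iint\eta^4\bar u^2+C\varepsilon^{-2}|v|_\rho^2.
\end{align*}
An integration by parts also gives, for every $\delta>0$,
\[
\iint\eta^2u_x^2\le\delta\varepsilon^2\iint\eta^4u_{xx}^2+C_\delta\varepsilon^{-2}|u|_\rho^2.
\]
For small $\delta$, these three estimates imply \eqref{eq:cacc}.

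Apply \eqref{eq:cacc} $n$ times with $\varepsilon=\rho/n$, and remove the mollification. We obtain
\[
|\partial_x^n(u,v)|_{2\rho}\le(Cn/\rho)^n|(u,v)|_\rho.
\]
Thus $(u,v)$ is an analytic function of $x\in(2\rho,1-2\rho)$ with values in $L^2(\Omega\times(0,T-2\rho))^2$. It vanishes on $\dom_0$, hence everywhere. Letting $\rho\to0$ and using continuity in time, we get $u_T=v_T=0$.
\end{proof}

\subsection{Null controllability without noise coupling}

We shall use a classical inequality, obtained by expanding in Legendre polynomials. For each nondegenerate interval $I\subset\dom$, there is $K_I>1$ such that
\begin{equation}\label{eq:poly}
\max_{x\in\mathbb C,\ |x|\le2}|Q(x)|\le K_I^n\|Q\|_{L^2(I)}\qquad\text{whenever }\deg Q\le n,\ n\ge1.
\end{equation}

\begin{prop}\label{prop:b2}
If $b_2=0$, system \eqref{eq:sys} is null controllable.
\end{prop}

\begin{proof}
We first drive $y$ to zero. We then use $y$ as a localized control for $z$, in the spirit of the fictitious control method \cite{GBPG05}.

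\smallskip
\emph{Step 1.} The operator $\cA$ is bounded below and has compact resolvent. Let $r\ge\max\{1,|\inf\operatorname{spec}\cA|\}$, and let $f$ be a combination of eigenfunctions with eigenvalues at most $r$. Then $\|f^{(4k)}\|\le r^k\|f\|$ for all $k$, and so $\|f^{(j)}\|_\infty\le Cr^{1+j/4}\|f\|$ for all $j$. Fix an interval $I\subset\dom_0$, and apply \eqref{eq:poly} to the Taylor polynomial of $f$ of degree $n$. This gives
\[
\|f\|\le K_I^n\|f\|_{L^2(I)}+CK_I^n\frac{r^{1+(n+1)/4}}{(n+1)!}\|f\|.
\]
With $n=\lceil C'r^{1/4}\rceil$ and $C'$ large, we obtain the spectral inequality
\begin{equation}\label{eq:spec}
\|f\|\le Ce^{Cr^{1/4}}\|f\|_{L^2(I)}.
\end{equation}
For a self-adjoint operator bounded below, a spectral inequality with constant $Ce^{Cr^\alpha}$, $\alpha<1$, implies null controllability of the associated parabolic equation in any time \cite{LR95,Mil10}. So a deterministic control $h_0$ steers $y_t+\cA y=\chi_{\dom_0}h_0$ from $y_0$ to $0$ at time $T/2$. The control $h=e^{b_1W(t)-b_1^2t/2}h_0$ then gives $y(T/2)=0$ in \eqref{eq:sys}.

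\smallskip
\emph{Step 2.} Let $0<\tau\le T$. On $(t_0,t_0+\tau)$, consider
\[
\mathrm dp=q\dd t+b_3p\dd W,\qquad \mathrm dq=\omega\dd t+b_1q\dd W,\qquad q(t_0)=0.
\]
Put $\ell=t_0+\tau-t$ and $X=(p,\ell q)$, and choose the feedback $\omega=-\ell^{-2}(9X_1+5X_2)$. Then
\[
\mathrm dX=\ell^{-1}A_0X\dd t+\operatorname{diag}(b_3,b_1)X\dd W,\qquad A_0=\begin{pmatrix}0&1\\-9&-6\end{pmatrix}.
\]
The only eigenvalue of $A_0$ is $-3$. Hence some positive definite quadratic form $V$ satisfies $\nabla V(X)\cdot A_0X\le-4V(X)$. It\^o's formula and Gronwall's lemma give
\[
\E|X(t)|^2\le C(\ell/\tau)^4\,\E|p(t_0)|^2.
\]
Therefore $p$ and $q$ vanish at $t_0+\tau$, and
\begin{equation}\label{eq:ode}
\E\int_{t_0}^{t_0+\tau}(\omega^2+q^2)\dd t\le C\tau^{-3}\,\E|p(t_0)|^2.
\end{equation}

\smallskip
\emph{Step 3.} Let $e_k=\sqrt2\sin(k\pi x)$, $\lambda_k=k^2\pi^2$ and $n\ge1$. Choose $0\le\rho\in C_c^\infty(\dom_0)$, equal to $1$ on an interval. By \eqref{eq:spec} for the hinged operator, the matrix $(\ip{\rho e_k}{e_l})_{k,l\le n}$ has an inverse of norm at most $Ce^{Cn}$. Taking combinations of the functions $\rho e_l$, we find $f_1,\dots,f_n\in C_c^\infty(\dom_0)$ such that
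\[
\ip{f_k}{e_l}=\delta_{kl}\quad(k,l\le n),\qquad \|f_k\|_{H^4}\le Ce^{Cn}.
\]
Suppose that $y(t_0)=0$. Let $(p_k,q_k,\omega_k)$ be given by Step 2 with $p_k(t_0)=\ip{z(t_0)}{e_k}$, and set
\[
h=\sum_{k\le n}e^{-\lambda_k(t-t_0)}\big((\omega_k-\lambda_kq_k)f_k+q_kf_k^{(4)}\big).
\]
The corresponding solution satisfies
\[
y=\sum_{k\le n}e^{-\lambda_k(t-t_0)}q_kf_k,\qquad \ip z{e_k}=e^{-\lambda_k(t-t_0)}p_k\quad(k\le n).
\]
At time $t_0+\tau$, both $y$ and the first $n$ modes of $z$ vanish. Take $h=0$ on $(t_0+\tau,t_0+2\tau)$. Since $b_2=0$, the component $y$ stays zero there. By \eqref{eq:ode}, the energy estimate and the decay of the high modes,
\begin{align*}
\E\int_{t_0}^{t_0+2\tau}\|h\|^2\dd t&\le C\tau^{-3}e^{Cn}\,\E\|z(t_0)\|^2,\\
\E\|z(t_0+2\tau)\|^2&\le C\tau^{-3}e^{Cn-2\pi^2n^2\tau}\,\E\|z(t_0)\|^2.
\end{align*}
Starting at $T/2$, repeat this construction with $\tau_j=2^{-j-2}T$ and $n_j=4^j$, $j\ge1$. The stages fill $(T/2,T)$. After stage $j$, we have $\E\|z\|^2\le Ce^{-c8^j}\E\|z(T/2)\|^2$. The control costs are therefore summable, and $y(T)=z(T)=0$ by continuity.
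\end{proof}

\subsection{Proof of the classification result}

\begin{proof}[Proof of Theorem \ref{th:main}]
Part (a) is Proposition \ref{prop:approx}.

For (c), put $a=\inf\dom_0$. The jets at $0$ of the functions in the domain of $\cA$ form a plane in $\R^4$. As $x=0$ is not hinged, this plane differs from $\{\xi_0=\xi_2=0\}$. So it contains a vector $\xi$ with $(\xi_0,\xi_2)\ne(0,0)$. Every $\varphi\in\cS$ with $\jet\varphi\in\R\xi$, extended by zero, belongs to the domain of $\cA$ and vanishes on $\dom_0$. Hence a solution of \eqref{eq:sys} with $y(T)=z(T)=0$ satisfies \eqref{eq:weaky} and \eqref{eq:weakz}. Theorem \ref{th:bu} and continuity in time give $y_0=z_0=0$ on $(0,a)$. The change $x\mapsto1-x$ handles the other endpoint.

Necessity in (b) follows from (c). Sufficiency is Proposition \ref{prop:b2} when $b_2=0$. For two hinged ends it is \cite[Theorem 1.1]{Liu14}, as stated in \cite[Proposition 3.1]{HSP20}.
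\end{proof}

\section{Further remarks and conclusions}\label{sec:rem}

\begin{enumerate}
\item \emph{The nonlinear model.} In \cite[Theorem 1.3]{HSP20}, the first equation contains an additional term $\vartheta yy_x$, where $\vartheta(t)$ is a bounded adapted truncation factor. The solution is driven to zero with a bound that is linear in the data. This is impossible for clamped ends and $b_2\ne0$.

Indeed, take $y_0,z_0\in C_c^\infty(0,a)$, not both zero, where $a=\inf\dom_0$. Suppose that, for small $\varepsilon$, solutions $(y^\varepsilon,z^\varepsilon)$ with data $\varepsilon(y_0,z_0)$ vanish at $T$ and are $O(\varepsilon)$ in $L^2_\fil(0,T;L^2(\dom)^2)$. Let $(y,z)$ be a weak limit point of $\varepsilon^{-1}(y^\varepsilon,z^\varepsilon)$. For $\varphi\in\cS$ with $\varphi(0)=0$,
\[
\varepsilon^{-1}\E\int_0^T|\ip{\vartheta y^\varepsilon y^\varepsilon_x}{\varphi}|\dd t\le C\varepsilon^{-1}\E\int_0^T\|y^\varepsilon\|^2\dd t\longrightarrow0.
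\]
Thus $(y,z)$ satisfies \eqref{eq:weaky} and \eqref{eq:weakz} with $\xi=(0,0,1,0)$, and so it vanishes on $(0,a)$. Now take expectations in the weak formulation on $(0,T)$, divide by $\varepsilon$ and pass to the limit. This gives $\ip{y_0}\varphi=\ip{z_0}\varphi=0$ for all $\varphi\in C_c^\infty(0,a)$, a contradiction.

\item \emph{Random coefficients.} Multiplication by a bounded adapted process preserves dominated and negligible families. So the proof of Theorem \ref{th:bu} also applies to $b_i\in L^\infty_\fil(0,T;\R)$, provided that $|b_2|$ is bounded away from zero and $(b_1-b_3)/b_2$ is a deterministic constant. The last assumption enters through the operator $\cQ$. We do not know whether it can be removed.

\item \emph{Other classes of controls.} Our argument needs a positive distance between the control region and one non-hinged endpoint. It also needs a square-integrable state that vanishes almost surely. It does not cover control regions touching every non-hinged endpoint, controls whose energy is only almost surely finite, or steering to zero with probability less than one.

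\item \emph{First-order couplings.} The cancellation in \eqref{E5} uses the cascade form of the drift. We leave open whether the linearization of \eqref{eq:sks}, with clamped ends and a constant noise matrix that is not a multiple of the identity, has a similar obstruction.
\end{enumerate}

\appendix

\section{Proof of Lemma \ref{lem:gauss}}\label{app:gauss}

Let $H(\tau,x)=(4\pi\tau)^{-1/2}e^{-x^2/(4\tau)}$. For $\kappa\in C_c^\infty(1,2)$, $s\geq0$ and $x>0$, define
\[
\Psi(s,x)=-2\int_0^\infty\kappa(s+\tau)H_x(\tau,x)\dd\tau.
\]
Since $H_{xx}=H_\tau$, integration by parts gives
\[
\Psi_x(s,x)=2\int_0^\infty\kappa'(s+\tau)H(\tau,x)\dd\tau,\qquad \Psi_{xx}=-\Psi_s.
\]
The kernel $-2H_x(\cdot,x)$ has integral one and concentrates at $\tau=0$ as $x\to0$. Hence $\Psi$ is smooth up to $x=0$, and $\Psi(s,0)=\kappa(s)$. This proves (i).

Only $\tau\le2$ contributes to these integrals, and there $e^{-x^2/(4\tau)}\le e^{-x^2/16}e^{-x^2/(8\tau)}$. Therefore
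\begin{equation}\label{eq:Psib}
|\partial_s^i\partial_x^j\Psi(s,x)|\le C_{ij}\|\kappa\|_{C^{i+j}}e^{-x^2/16}.
\end{equation}
For $0\le s<1$, another integration by parts gives
\[
g(s)=\frac1{\sqrt{4\pi}}\int_1^2\kappa(\tau)(\tau-s)^{-3/2}\dd\tau,
\]
which extends holomorphically to $|s|<1$. Write $\kappa(\tau)=\tau^{-1/2}f(1/\tau)$ with $f\in C_c^\infty(1/2,1)$. Then
\[
g^{(j)}(0)=c_j\int_{1/2}^1f(r)r^j\dd r,
\]
with absolute constants $c_j>0$.

Fix $0\le\rho\in C_c^\infty(1/2,1)$ with $\rho=1$ on $I=[5/8,7/8]$, and put $K=K_I^2$. Equip the polynomials of degree at most $n$ with the scalar product of $L^2(\rho\dd r)$. By \eqref{eq:poly} and Cauchy's estimates, the linear form
\[
Q\longmapsto\sum_{j=0}^4\frac{\gamma_j}{c_j}\,\frac{Q^{(j)}(0)}{j!}
\]
has norm at most $CK_I^n|\gamma|$. Let $Q_*$ be its Riesz representative, and take $f=\rho Q_*$. Then $g^{(j)}(0)=\gamma_j$ for $j\le4$, and $g^{(j)}(0)=0$ for $5\le j\le n$. A second use of \eqref{eq:poly} gives $|Q_*|\le CK^n|\gamma|$ on the disc of radius $2$. Thus $\|\kappa\|_{C^m}\le C_mK^n|\gamma|$ for every $m$, and (ii) follows from \eqref{eq:Psib}.

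Finally, let $\tilde g(s)=g(s)-\sum_{j\le4}\gamma_js^j/j!$. This function is bounded by $CK^n|\gamma|$ on $|s|\le1/2$, and it vanishes to order at least $n$ at $0$. By Schwarz's lemma,
\[
|\tilde g(s)|\le CK^n|\gamma|(2|s|)^n\le Ce^{-n}|\gamma|\qquad\text{for }|s|\le2\sigma,\quad\sigma:=\frac1{4eK}.
\]
Cauchy's estimates on discs of radius $\sigma$ give the last bound in (iii). \qed

\section{Well-posedness results}\label{app:wp}

The operator $\cA$ extends a positive symmetric operator with finite deficiency indices, so it is bounded below. Its domain is contained in $H^4(\dom)$, so its resolvent is compact. Hence $-\cA$ and the Dirichlet Laplacian generate analytic semigroups on $L^2(\dom)$. All couplings in \eqref{eq:sys} are bounded operators.

By the standard theory \cite{DPZ}, system \eqref{eq:sys} has a unique adapted mild solution in $C([0,T];L^2(\Omega;L^2(\dom)^2))$. It satisfies the equations when they are tested against elements of the domain of $\cA$ and of $H^2(\dom)\cap H_0^1(\dom)$, respectively.

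For $(u_T,v_T)\in L^2(\Omega,\fil_T;L^2(\dom)^2)$, the adjoint system is
\begin{equation}\label{eq:adj}
\begin{cases}
\mathrm du=(\cA u-v-b_1\bar u)\dd t+\bar u\dd W(t),\\
\mathrm dv=(-v_{xx}-b_2\bar u-b_3\bar v)\dd t+\bar v\dd W(t),\\
v=0\ \text{ on }\{0,1\}\times(0,T),\qquad u(T)=u_T,\quad v(T)=v_T.
\end{cases}
\end{equation}
By \cite{HP91}, it has a unique adapted mild solution with $u,v\in C([0,T];L^2(\Omega;L^2(\dom)))$ and $\bar u,\bar v\in L^2_\fil(0,T;L^2(\dom))$. It\^o's formula, applied to the spectral projections of the two operators, gives in the limit
\begin{equation}\label{eq:dual}
\E\big(\ip{y(T)}{u_T}+\ip{z(T)}{v_T}\big)=\ip{y_0}{u(0)}+\ip{z_0}{v(0)}+\E\int_0^T\!\!\int_{\dom_0}hu\dd x\dd t.
\end{equation}

\end{document}
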